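\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\eps}{\varepsilon}

\title{An analysis of nonconvergent Ritz vectors for regular nonlinear eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
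Let $(\lambda_*,x_*)$ be a simple eigenpair of an analytic regular nonlinear eigenvalue problem (NEP) $T(\lambda)x=0$. Ritz vectors need not converge to $x_*$ when the deviation $\eps$ of $x_*$ from the subspace tends to zero. We ask how much of $x_*$ the best of them must still contain, measured by the squared cosine of its angle with $x_*$. For a real $\lambda_*$ of a Hermitian NEP, after a normalization by congruence, we determine the worst case over all subspaces of dimension at most $m$, $m\ge2$. It equals $1/\min\{m,1+n_+,1+n_-\}$, $1/2$ or $0$, according to a sign determined by $T(\lambda_*)$ and $T'(\lambda_*)$, where $n_\pm$ count the positive and negative eigenvalues of $T(\lambda_*)$. In the second case, every sufficiently accurate subspace has a Ritz vector within $45^\circ+O(\eps)$ of $x_*$, with explicit constants that involve no dimension and no separation. For non-Hermitian NEPs satisfying explicit generic conditions, either the Ritz vectors converge whenever the Ritz values do, or all those with Ritz values near $\lambda_*$ can become orthogonal to $x_*$. For complex Gaussian perturbations of a subspace that contains $x_*$ and has a regular projected problem, we prove a zero--one law for the convergence of the Ritz vector. For a double Ritz value of a normalized problem that is Hermitian to first order, we find the exact limiting distribution of the error in the first two cases. This explains an experiment of Jia and Zheng.
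\end{abstract}

\section{Introduction}
Consider the nonlinear eigenvalue problem (NEP)
\begin{equation}\label{NEP}
T(\lambda)x=0,
\end{equation}
where $T(\cdot):\Omega\to\C^{n\times n}$, $n\ge 2$, is analytic on a domain $\Omega\subseteq\C$ and regular, i.e., $\det T(\lambda)\not\equiv0$; see \cite{GT} for theory and applications. We write $\|\cdot\|$ for the 2-norm. Throughout, $\lambda_*$ is a simple eigenvalue with unit right and left eigenvectors $x_*$ and $y_*$, and
\[
T_0=T(\lambda_*),\qquad T_1=T'(\lambda_*).
\]
Simplicity is equivalent to the two conditions \cite{Neumaier}
\begin{equation}\label{simple}
\operatorname{rank}T_0=n-1,\qquad y_*^HT_1x_*\ne0 .
\end{equation}

The Rayleigh--Ritz method extracts approximations to $(\lambda_*,x_*)$ from a subspace $\W\subseteq\C^n$. A Ritz pair $(\mu,\xt)$ of $\W$ consists of $\mu\in\Omega$ and a unit vector $\xt\in\W$ such that $T(\mu)\xt\perp\W$. If the columns of $W$ form a basis of $\W$, this means that $\xt=Wz$ and $B(\mu)z=0$, where $B(\lambda)=W^HT(\lambda)W$. The quality of $\W$ is measured by the deviation
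\[
\eps=\sin\angle(x_*,\W)=\|(I-P_\W)x_*\|,
\]
with $P_\W$ the orthogonal projector onto $\W$.

Jia and Zheng \cite{JZ} show that $\xt$ may fail to converge to $x_*$ as $\eps\to0$. To illustrate this, they take a $3\times3$ rational problem and a plane containing $x_*$, and perturb the plane 100 times at random. Their table has a feature on which they do not comment. For perturbations of sizes $10^{-3}$, $10^{-4}$ and $10^{-6}$, the largest values of $\sin\angle(\xt,x_*)$ are
\begin{equation}\label{data}
0.70742,\qquad 0.70714,\qquad 0.70711 .
\end{equation}
These numbers approach $1/\sqrt2$. The Ritz vector does not converge, yet it appears unable to move more than $45^\circ$ away from $x_*$. This suggests our question: \emph{when Ritz vectors fail to converge, how much of the eigenvector must they retain?} The answer matters whenever a Ritz vector is used to restart a method or to start a Newton iteration. We make the question precise as follows.

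\begin{definition}\label{share}
A number $c\in(0,1]$ is guaranteed in dimension $m$ if every sequence of subspaces $\W_j$ with $\dim\W_j\le m$ and $\eps_j\to0$ has, for all large $j$, Ritz pairs $(\mu_j,\xt_j)$ such that
\[
\mu_j\to\lambda_*\qquad\text{and}\qquad\liminf_{j\to\infty}\cos^2\angle(\xt_j,x_*)\ge c .
\]
The \emph{guaranteed share} $\gamma_m$ is the supremum of these $c$, and $\gamma_m=0$ if there is none.
\end{definition}

The available a priori bounds for Ritz vectors give no information on $\gamma_m$ once convergence fails, because they are divided by a separation of $\lambda_*$ from the rest of the projected problem. This applies to the bounds of Saad \cite{Saad} and Jia \& Stewart \cite{JS} for the linear problem, Huang, Jia and Lin \cite{HJL} for the quadratic problem, and Jia and Zheng \cite{JZ} for the NEP. The recent analysis of invariant pairs by Jia and Liu \cite{JL} needs a hypothesis of the same kind. The usual remedy is to change the extraction, either to refined Ritz vectors \cite{JS,JZ} or to the randomized projection of Shao \cite{Shao}. Shao also gives a pencil for which even the Ritz values fail to converge, which is why Definition~\ref{share} demands $\mu_j\to\lambda_*$ instead of assuming it. For a Hermitian matrix, the orthogonality of the Ritz vectors gives the elementary bound $\gamma_m\ge1/m$. We know of no corresponding result for NEPs, whose Ritz vectors need not even be linearly independent.

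We will determine $\gamma_m$ for every real simple eigenvalue of every Hermitian NEP, with angles measured in suitably normalized coordinates. There are three cases, which we call concordant, discordant and neutral. For $m\ge2$ the shares are, respectively,
\[
\frac1{\min\{m,\,1+n_+,\,1+n_-\}},\qquad \frac12,\qquad 0,
\]
where $n_+$ and $n_-$ are the numbers of positive and negative eigenvalues of $T_0$ (Theorem~\ref{main}). Hermitian matrices are concordant. A discordant eigenvalue requires an indefinite $T_1$, and yet its guarantee does not deteriorate as the subspace grows: however many Ritz values gather at $\lambda_*$, one of the Ritz vectors stays within $45^\circ+O(\eps)$ of $x_*$ (Theorem~\ref{disc}). For linear pencils, such a vector is supplied by Pontryagin's theorem on nonnegative invariant subspaces \cite{Pontryagin,GLR}. Our proof for NEPs uses the Brouwer degree, in the spirit of the fixed point proofs of that theorem by Krein \cite{Krein} and Fan \cite{Fan}.

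We will then show that this partial survival is exceptional. Under explicit generic conditions on $T_0$ and $T_1$, if some Ritz vectors can fail while their Ritz values converge, then $\gamma_m=0$ for all $m\ge2$ (Corollary~\ref{generic}).

Finally, we will analyze the random experiment itself, in which a subspace containing $x_*$ is perturbed. If its projected problem is regular and the perturbation is complex Gaussian, the Ritz vector of the nearest Ritz value converges to $x_*$ with probability one or zero, according as $\lambda_*$ is geometrically simple in that problem or not (Theorem~\ref{zeroone}). If $\lambda_*$ is a double Ritz value, $T_0$ is Hermitian and $T_1$ has the concordant or discordant normal form, we obtain the limiting distribution of the error in closed form (Theorem~\ref{law}). In the example of \cite{JZ}, the limiting angle is almost surely at most $45^\circ$, and it equals $45^\circ$ with probability exactly $1/2$.

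In section~\ref{sec:lim}, we describe the possible limits of Ritz vectors. Sections~\ref{sec:herm} and \ref{sec:nonherm} treat Hermitian and non-Hermitian NEPs, respectively. In section~\ref{sec:rand}, we consider random perturbations and return to \eqref{data}. Section~\ref{sec:concl} contains some final remarks.

\section{Limits of the Ritz vectors}\label{sec:lim}

From now on we translate $\lambda$ so that $\lambda_*=0$. Define the cone
\[
\mathcal C=\{v\in\C^n:\ x_*^HT_0v=0,\ v^HT_0v=0\}.
\]
The following elementary lemma identifies $\mathcal C$ as the set of directions in which Ritz vectors can accumulate.

\begin{lemma}\label{cone}
If $\eps_j\to0$ and the Ritz pairs $(\mu_j,\xt_j)$ of $\W_j$ tend to $(0,v)$, then $v\in\mathcal C$. Conversely, if $v\in\mathcal C$ and $V=(x_*\ v)$, then $V^HT_0V=0$. Hence $\range(V)\subseteq\mathcal C$, and every unit vector in $\range(V)$ is a Ritz vector of $\range(V)$ for the Ritz value $0$.
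\end{lemma}

\begin{proof}
The vector $T(\mu_j)\xt_j$ is orthogonal to $\xt_j$ and to $P_{\W_j}x_*$, which tend to $v$ and $x_*$. This proves the first assertion. The second follows from $T_0x_*=0$ and the definition of $\mathcal C$.
\end{proof}

Next we consider subspaces that approach a limit along a fixed direction. Let $W_0\in\C^{n\times m}$ have full column rank, let $x_*\in\range(W_0)$, and suppose that $B_0(\lambda)=W_0^HT(\lambda)W_0$ is regular. By the local Smith form \cite[section 2]{GT}, there are $E(\lambda)$ and $F(\lambda)$, analytic and nonsingular near $0$, such that
\begin{equation}\label{smith}
E(\lambda)B_0(\lambda)F(\lambda)=\diag(D(\lambda),I_{m-k}),\qquad D(\lambda)=\diag(\lambda^{s_1},\ldots,\lambda^{s_k}),
\end{equation}
where $k=\dim\ker B_0(0)$ and all $s_i\ge1$. Put $s=\min_is_i$, and let $\Pi$ be the diagonal matrix with $\Pi_{ii}=1$ if $s_i=s$ and $\Pi_{ii}=0$ otherwise. The first $k$ columns $Z$ of $F(0)$ and $Q$ of $E(0)^H$ are bases of the right and left null spaces of $B_0(0)$. With $X=W_0Z$ and $Y=W_0Q$, differentiation of \eqref{smith} gives
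\begin{equation}\label{Dprime}
Y^HT_1X=D'(0)=\begin{cases}\Pi,&s=1,\\0,&s>1.\end{cases}
\end{equation}
For $G\in\C^{n\times m}$ and small $\delta>0$, define
\begin{equation}\label{defM}
\W_\delta=\range(W_0+\delta G),\qquad M=(GQ)^HT_0X+Y^HT_0GZ .
\end{equation}
The deviation of $x_*$ from $\W_\delta$ is $O(\delta)$. The next lemma adapts the scaling argument of Lidskii's perturbation theory \cite{LN,MBO} to this setting.

\begin{lemma}\label{first}
Suppose that $\det(M+\theta^s\Pi)$ is not identically zero in $\theta$.
\begin{enumerate}
\item[(i)] For each of its roots $\theta_0$, $\W_\delta$ has a Ritz value $\mu_\delta$ with $\delta^{-1/s}\mu_\delta\to\theta_0$ as $\delta\to0$.
\item[(ii)] If Ritz pairs of $\W_\delta$ satisfy $\delta^{-1/s}\mu\to\theta_0$ and $\xt\to v$ along a sequence $\delta\to0$, then $v=Xz$ with $(M+\theta_0^s\Pi)z=0$.
\item[(iii)] If all $s_i=1$, then for small $\delta$ the Ritz values of $\W_\delta$ in a fixed small disc about $0$ are $\delta\theta_i+o(\delta)$, $i=1,\ldots,k$, where the $\theta_i$ are the roots of $\det(M+\theta\Pi)$.
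\end{enumerate}
\end{lemma}

\begin{proof}
In the matrix $E(\lambda)(W_0+\delta G)^HT(\lambda)(W_0+\delta G)F(\lambda)$, put $\lambda=\delta^{1/s}\theta$ and divide the first $k$ rows by $\delta$. By \eqref{smith}, the result converges, locally uniformly in $\theta$, to
\[
\begin{pmatrix}M+\theta^s\Pi&N\\0&I_{m-k}\end{pmatrix}
\]
with a constant matrix $N$. Hurwitz's theorem for the determinants gives (i), including multiplicities, and passing to the limit in the null vectors gives (ii). If all $s_i=1$, then $\det B_0$ has a zero of order $k$ at $0$. Thus a fixed small disc contains exactly $k$ Ritz values of $\W_\delta$, and (i) accounts for all of them.
\end{proof}

\begin{remark}\label{bases}
By a Schur complement argument, $B_0$ is regular with all $s_i=1$ if and only if $Y^HT_1X$ is nonsingular for some bases $Z,Q$ of the two null spaces. In this semisimple case, Lemma~\ref{first} holds for arbitrary such bases with $\Pi=Y^HT_1X$, since a change of bases replaces $M+\theta\Pi$ by an equivalent pencil.
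\end{remark}

\section{Bounds for the Ritz vector of a Hermitian NEP}\label{sec:herm}

In this section $T(\cdot)$ is Hermitian, that is, $\Omega$ is symmetric about the real axis and $T(\bar\lambda)=T(\lambda)^H$. The eigenvalue $\lambda_*$ is real, so the translation to $\lambda_*=0$ preserves this structure. We can take $y_*=x_*$ and, replacing $T$ by $-T$ if necessary, assume that $x_*^HT_1x_*>0$. Define
\[
\mathcal U=\{u:\ x_*^HT_1u=0\},\qquad \mathcal S=\{u\in\mathcal U:\ u\ne0,\ u^HT_0u=0\}.
\]
Then $\C^n=\spn\{x_*\}\oplus\mathcal U$, and $\mathcal C$ consists of the vectors $\beta x_*+u$ with $u\in\mathcal S\cup\{0\}$. Thus $\mathcal S$ is the set of spurious directions that can contaminate a Ritz vector.

On $\mathcal U$ the form $u^HT_0u$ is nondegenerate, with $n_+$ positive and $n_-$ negative squares. If $n_+n_-=0$, then $\mathcal S$ is empty. Otherwise $\mathcal S$ is homeomorphic to $(0,\infty)\times S^{2n_+-1}\times S^{2n_--1}$ and is therefore connected. Consequently, exactly one of the following cases occurs.

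\begin{definition}
The eigenvalue $\lambda_*$ is
\begin{itemize}
\item \emph{concordant} if $u^HT_1u>0$ for all $u\in\mathcal S$, which includes the case $\mathcal S=\emptyset$;
\item \emph{discordant} if $\mathcal S\ne\emptyset$ and $u^HT_1u<0$ for all $u\in\mathcal S$;
\item \emph{neutral} if $u^HT_1u=0$ for some $u\in\mathcal S$.
\end{itemize}
\end{definition}

For real $\alpha$ and nonsingular $S$, the substitution
\begin{equation}\label{congr}
T(\lambda)\mapsto e^{\alpha\lambda}S^HT(\lambda)S,\qquad \W\mapsto S^{-1}\W
\end{equation}
preserves the Ritz values, the numbers $n_\pm$ and the three cases. It maps the Ritz vectors by $S^{-1}$ and changes $\eps$ at most by the factor $\|S\|\|S^{-1}\|$. Since the method is invariant under \eqref{congr} but angles are not, we fix the coordinates first.

\begin{lemma}\label{normal}
By a substitution \eqref{congr} we can achieve $x_*=e_1$ and $T_1=\diag(1,J)$, where $J=I$ in the concordant case and $J=-I$ in the discordant case.
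\end{lemma}

\begin{proof}
The new derivative at $0$ is $S^H(T_1+\alpha T_0)S$. Take $x_*/(x_*^HT_1x_*)^{1/2}$ as the first column of $S$ and a basis of $\mathcal U$ as the others. Then this derivative has the form $\diag(1,J)$ for every $\alpha$.

Finsler's lemma \cite{Finsler} states that if a real quadratic form $q_1$ is positive at all nonzero zeros of a real quadratic form $q_0$, then $q_1+\alpha q_0$ is positive definite for some real $\alpha$. Apply it to $\pm u^HT_1u$ and $\pm u^HT_0u$ on $\mathcal U$, regarded as a real space. For a suitable $\alpha$, the matrix $T_1+\alpha T_0$ is then positive definite on $\mathcal U$ in the concordant case and negative definite on $\mathcal U$ in the discordant case. A suitable basis of $\mathcal U$ gives $J=\pm I$.
\end{proof}

We call a problem in this form \emph{normalized}; it has $\mathcal U=x_*^\perp$. For a Hermitian matrix $A$, the problem $\lambda I-A$ is normalized by a unitary $S$, so that the angles are the usual ones. In the concordant and discordant cases, the normalized angle between $x_*$ and a possible limit $v=\beta x_*+u\in\mathcal C$ is given in terms of the original data by
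\[
\tan^2\angle(v,x_*)=\frac{|u^HT_1u|}{|\beta|^2\,x_*^HT_1x_*}.
\]
In particular, it does not depend on the choice of $\alpha$ and $S$.

For the normalized problem, put $\tau=\|T_0\|$, and fix $\rho>0$ and $K\ge0$ such that the disc $|\lambda|\le\rho$ lies in $\Omega$ and $\|T'(\lambda)-T_1\|\le K|\lambda|$ on it. On this disc,
\begin{equation}\label{taylor}
T(\lambda)=T_0+\lambda T_1+\lambda^2R(\lambda),\qquad\|R(\lambda)\|\le K/2,
\end{equation}
with $R$ analytic. For $|\mu|\le\rho$, the matrix $\Delta(\mu)=\int_0^1T'(\bar\mu+t(\mu-\bar\mu))\,dt$ is Hermitian, and $T(\mu)-T(\mu)^H=(\mu-\bar\mu)\Delta(\mu)$. Hence
\begin{equation}\label{imag}
\im\big(v^HT(\mu)v\big)=(\im\mu)\,v^H\Delta(\mu)v\quad\text{for all }v,\qquad \|\Delta(\mu)-T_1\|\le K|\mu| .
\end{equation}
Given $\W$ with $\eps<1$, let $w=P_\W x_*/\|P_\W x_*\|$. This vector is the sum of $\sqrt{1-\eps^2}\,x_*$ and a vector of norm $\eps$, so that
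\begin{equation}\label{w}
\|T_0w\|\le\tau\eps,\qquad|w^HT_0w|\le\tau\eps^2 .
\end{equation}

Our first bound concerns the discordant case. It does not assume that the projected problem is regular.

\begin{theorem}\label{disc}
Let $T(\cdot)$ be Hermitian and normalized, and let $\lambda_*$ be discordant. Let $\W$ be a subspace of any dimension with
\[
4\eps\le1,\qquad4\tau\eps\le\rho,\qquad16K\tau\eps\le1 .
\]
Then $\W$ has a Ritz pair $(\mu,\xt)$ such that
\begin{equation}\label{bound45}
|\mu-\lambda_*|\le4\tau\eps,\qquad\cos^2\angle(\xt,x_*)\ge\frac12-2K\tau\eps .
\end{equation}
\end{theorem}

\begin{proof}
If $\eps=0$, take $(0,x_*)$. Otherwise put $r=4\tau\eps$ and $\eta=Kr\le1/4$. Let $\W'$ be the orthogonal complement of $w$ in $\W$. Every $u\in\W'$ is orthogonal to $x_*$ as well. Since $T_1=2x_*x_*^H-I$, we have for $u\in\W'$
\begin{equation}\label{forms}
w^HT_1(w+u)=1-2\eps^2,\qquad(w+u)^HT_1(w+u)=1-2\eps^2-\|u\|^2 .
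\end{equation}
We seek a Ritz vector parallel to $w+u$, and impose the Galerkin condition first against $w$ and then against $\W'$.

Let $\|u\|\le2$ and $|\lambda|=r$. By \eqref{taylor}, \eqref{w} and \eqref{forms},
\[
\big|w^HT(\lambda)(w+u)-(1-2\eps^2)\lambda\big|\le\tau\eps(2+\eps)+\frac{\sqrt5}2Kr^2\le\Big(\frac9{16}+\frac{\sqrt5}8\Big)r<\frac78r\le(1-2\eps^2)r .
\]
By Rouch\'e's theorem, the equation
\begin{equation}\label{scalar}
w^HT(\mu)(w+u)=0
\end{equation}
has exactly one root $\mu=\mu(u)$ in $|\mu|<r$. This root is simple and depends continuously on $u$.

Define the continuous real function $h(u)=(w+u)^H\Delta(\mu(u))(w+u)$. By \eqref{imag} and \eqref{forms},
\[
\big|h(u)-(1-2\eps^2-\|u\|^2)\big|\le\eta(1+\|u\|^2).
\]
Therefore $h(0)>0$, and
\begin{equation}\label{size}
h(u)\ge0\quad\Longrightarrow\quad1+\|u\|^2\le\frac{2(1-\eps^2)}{1-\eta}\le\frac83 .
\end{equation}
Thus $\mathcal O=\{u\in\W':\|u\|<2,\ h(u)>0\}$ is a bounded open subset of $\W'$ that contains $0$. By \eqref{size} its closure does not meet the sphere $\|u\|=2$, so $h=0$ on $\partial\mathcal O$.

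Now consider the continuous map
\[
f:\overline{\mathcal O}\to\W',\qquad f(u)=P_{\W'}T(\mu(u))(w+u).
\]
We claim that $f$ has a zero. This is trivial if $\W'=\{0\}$. Otherwise, \eqref{scalar} gives $u^Hf(u)=(w+u)^HT(\mu(u))(w+u)$, and \eqref{imag} shows that
\[
\im\big(u^Hf(u)\big)=(\im\mu(u))\,h(u)=0\qquad\text{for }u\in\partial\mathcal O .
\]
Suppose that $f$ has no zero in $\overline{\mathcal O}$, and put $f_t(u)=(1-t)f(u)+t\,\mathrm{i}u$ for $0\le t\le1$. For $t>0$ and $u\in\partial\mathcal O$ we have $\im(u^Hf_t(u))=t\|u\|^2>0$. Hence no $f_t$ vanishes on $\partial\mathcal O$. By the homotopy invariance of the Brouwer degree \cite{Deimling},
\[
\deg(f,\mathcal O,0)=\deg(f_1,\mathcal O,0)=1,
\]
which forces $f$ to have a zero. This contradiction proves the claim.

Let $f(u)=0$ and $\mu=\mu(u)$. Together with \eqref{scalar}, this means that $T(\mu)(w+u)\perp\W$. Thus $\mu$ and $\xt=(w+u)/\|w+u\|$ form a Ritz pair with $|\mu|<r$. Since $h(u)\ge0$, \eqref{size} gives
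\[
\cos^2\angle(\xt,x_*)=\frac{1-\eps^2}{1+\|u\|^2}\ge\frac{1-\eta}2=\frac12-2K\tau\eps .\qedhere
\]
\end{proof}

\begin{remark}
Bound \eqref{bound45} involves neither $\dim\W$ nor $n$, and it does not depend on the distance from $\lambda_*$ to the other eigenvalues or to the other Ritz values. The Ritz value $\mu$ need not be real.
\end{remark}

In the concordant case, a sum of residues takes over the role that orthogonality plays for Hermitian matrices.

\begin{theorem}\label{conc}
Let $T(\cdot)$ be Hermitian and normalized, let $\lambda_*$ be concordant, and put $k=\min\{m,1+n_+,1+n_-\}$. There are constants $\eps_0,C>0$, depending only on $T(\cdot)$ and $k$, such that every subspace with $\dim\W\le m$ and $\eps\le\eps_0$ has a Ritz pair $(\mu,\xt)$ with
\[
|\mu-\lambda_*|\le\sqrt{2k}\,\tau\eps,\qquad\cos^2\angle(\xt,x_*)\ge\frac1k-C\eps .
\]
\end{theorem}

\begin{proof}
All implied constants below depend only on $T(\cdot)$ and $k$. Let $\nu$ be the smallest modulus of a nonzero eigenvalue of $T_0$. Fix $r_0>0$ with $r_0\le\min\{\rho,\nu/2\}$ and $4(k+1)Kr_0\le1$, and put $d=r_0/(4(k+1))$. For an orthonormal basis $W$ of $\W$, we have
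\[
B(\lambda)=A+\lambda I+\lambda^2W^HR(\lambda)W,\qquad A=W^HT_0W .
\]
By Cauchy's interlacing theorem, $A$ has at most $1+n_-$ eigenvalues below $\nu$ and at most $1+n_+$ above $-\nu$. Hence it has at most $k$ eigenvalues in $(-\nu,\nu)$.

Divide $[r_0/2,r_0]$ into $k+1$ intervals of length $2d$. The interior of one of them contains no modulus of an eigenvalue of $A$; let $r$ be its midpoint. On the circle $|\lambda|=r$ we have $\sigma_{\min}(A+\lambda I)\ge d$ and $\|\lambda^2R(\lambda)\|\le d/2$. Therefore $\|B(\lambda)^{-1}\|\le2/d$ there. Scaling the last term of $B$ continuously to zero and using the argument principle, we also see that $\det B$ has at most $k$ zeros inside the circle.

Since $Kr_0\le1/8$ and $T_1=I$, we have $\Delta(\mu)\ge\frac78I$ for $|\mu|\le r$. By \eqref{imag}, all these zeros are real. At each of them $B(\mu)$ is Hermitian and $B'(\mu)\ge\frac78I$, so $\mu$ is semisimple. Choose in each null space a basis of unit vectors that are orthogonal with respect to $B'(\mu)$. Keldysh's theorem \cite[section 2]{GT} then shows that
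\[
B(\lambda)^{-1}-\sum_{i=1}^{\ell}\frac{z_iz_i^H}{(\lambda-\mu_i)\,z_i^HB'(\mu_i)z_i}
\]
is analytic in $|\lambda|\le r$, where $\ell\le k$, $B(\mu_i)z_i=0$ and $\|z_i\|=1$.

Put $a=W^Hw$ and $q(\lambda)=a+\lambda W^HR(\lambda)w$. Then $\|a\|=1$, $\|Aa\|\le\tau\eps$ by \eqref{w}, and
\begin{equation}\label{Ba}
B(\lambda)a=Aa+\lambda q(\lambda).
\end{equation}
It follows that
\[
q(\bar\lambda)^HB(\lambda)^{-1}q(\lambda)=\frac{q(\bar\lambda)^Ha}{\lambda}-\frac{q(\bar\lambda)^HB(\lambda)^{-1}Aa}{\lambda}.
\]
The row vector $q(\bar\lambda)^H$ is analytic in $\lambda$, and the last term is $O(\eps)$ on the circle. Integrating over the circle, we obtain
\[
\sum_{i=1}^{\ell}\frac{|z_i^Hq(\mu_i)|^2}{z_i^HB'(\mu_i)z_i}=1+O(\eps).
\]
For small $\eps$ the sum is therefore not empty, and one of its terms, belonging to $(\mu,z)$ say, is at least $1/k-O(\eps)$. In particular, $|z^Hq(\mu)|^2\ge1/(2k)$ if $\eps_0$ is small enough.

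Premultiplying \eqref{Ba} at $\lambda=\mu$ by $z^H$ gives $|\mu||z^Hq(\mu)|\le\tau\eps$, which proves the bound for $\mu$. Hence $q(\mu)=a+O(\eps)$ and $z^HB'(\mu)z=1+O(\eps)$. For $\xt=Wz$ we conclude that
\[
\cos^2\angle(\xt,x_*)=(1-\eps^2)|z^Ha|^2\ge\frac1k-O(\eps).\qedhere
\]
\end{proof}

We now prove that the constants $1/2$ and $1/k$ cannot be improved and that nothing is guaranteed in the remaining case.

\begin{theorem}\label{main}
Let $\lambda_*$ be a real simple eigenvalue of a normalized Hermitian NEP, and let $m\ge2$. Then
\[
\gamma_m=\begin{cases}
1/\min\{m,\,1+n_+,\,1+n_-\}&\text{if $\lambda_*$ is concordant},\\
1/2&\text{if $\lambda_*$ is discordant},\\
0&\text{if $\lambda_*$ is neutral}.
\end{cases}
\]
In the neutral case there are, moreover, a constant $c>0$ and two-dimensional subspaces with $0<\eps\to0$ all of whose Ritz values satisfy $|\mu-\lambda_*|\ge c\,\eps^{2/3}$.
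\end{theorem}

\begin{proof}
Theorems~\ref{disc} and \ref{conc} give the lower bounds for $\gamma_m$. It remains to construct subspaces that attain them.

\emph{Concordant case.} Let $k$ be as in Theorem~\ref{conc}. We may assume that $k\ge2$. By combining eigenvectors of $T_0$ for positive and negative eigenvalues in pairs, we obtain $U\in\C^{n\times(k-1)}$ with orthonormal columns, $U^Hx_*=0$ and $U^HT_0U=0$. Take $W_0=(x_*\ U)$. By Remark~\ref{bases}, Lemma~\ref{first} applies with $Z=Q=\Pi=I$.

Let $\Psi$ be the unitary Fourier matrix of order $k$, and let $d_1,\ldots,d_k$ be distinct real numbers with sum zero. As all entries of $\Psi$ have modulus $k^{-1/2}$, we can write
\[
\Psi\diag(d_1,\ldots,d_k)\Psi^H=\begin{pmatrix}0&b^H\\b&L\end{pmatrix}.
\]
Since $U^HT_0$ has full row rank, there is a $G$ with $U^HT_0G=(b\ \ L/2)$. For this $G$, the matrix $M$ in \eqref{defM} is the one just displayed. Its eigenvalues are simple, and its eigenvectors are the columns of $\Psi$. By Lemma~\ref{first}(ii) and (iii), all Ritz pairs of $\W_\delta$ with $\mu\to0$ satisfy $\cos^2\angle(\xt,x_*)\to1/k$.

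\emph{Discordant case.} Take a unit vector $u\in\mathcal S$, a vector $g$ with $u^HT_0g=1$, and $W_0=(x_*\ u)$, $G=(g\ \ 0)$. Then
\[
M+\theta\Pi=\begin{pmatrix}\theta&1\\1&-\theta\end{pmatrix}.
\]
This matrix is singular for $\theta=\pm\mathrm i$, with null vectors $(1,\mp\mathrm i)^T$. Hence all Ritz pairs with $\mu\to0$ satisfy $\cos^2\angle(\xt,x_*)\to1/2$.

\emph{Neutral case.} Take a unit vector $u\in\mathcal S$ with $u^HT_1u=0$, a vector $g$ with $u^HT_0g=1$, and $W=(x_*+\delta g\ \ u)$. Then $\eps\le\delta\|g\|$, and near $\lambda=\delta=0$
\[
B(\lambda)=\begin{pmatrix}\lambda+O(\delta^2+|\lambda|^2)&\delta+O(\delta^2+|\lambda|^2)\\ \delta+O(\delta^2+|\lambda|^2)&O(|\lambda|^2)\end{pmatrix}.
\]
For $|\lambda|\le c_1\delta^{2/3}$ this gives $\det B(\lambda)=-\delta^2(1+O(c_1^3)+o(1))$ as $\delta\to0$. If $c_1$ is small, all Ritz values therefore satisfy $|\mu|>c_1\delta^{2/3}$ for small $\delta$. In particular, $0$ is not a Ritz value, so $\eps>0$. This proves the last assertion.

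If $B(\mu)(z_1,z_2)^T=0$ and $\mu\to0$, then $\delta/|\mu|\to0$, and the first row gives $|z_1|=O(\delta/|\mu|+|\mu|)|z_2|$. The direction of the Ritz vector thus tends to that of $u$, which is orthogonal to $x_*$. Hence $\gamma_m=0$.
\end{proof}

The behavior of Ritz values for nonlinear Hermitian problems is marked as unclear in \cite[Table 1]{Shao}, where only $T(\lambda_*)$ is required to be Hermitian. For problems with $T(\bar\lambda)=T(\lambda)^H$, the three theorems above and the invariance under \eqref{congr} give the following by-product.

\begin{corollary}\label{values}
Let $\lambda_*$ be a real simple eigenvalue of a Hermitian NEP, not necessarily normalized, and let $m\ge2$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\lambda_*$ is not neutral;
\item[(ii)] there are $C,\eps_0>0$ such that every subspace with $\dim\W\le m$ and $\eps\le\eps_0$ has a Ritz value with $|\mu-\lambda_*|\le C\eps$.
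\end{enumerate}
\end{corollary}

\begin{remark}
A positive share suffices to recover full accuracy. For a normalized problem, Keldysh's theorem gives $T(\mu)^{-1}=x_*x_*^H/\mu+O(1)$. If $(\mu,\xt)$ is the pair in Theorem~\ref{disc} or \ref{conc} and $\mu\ne0$, one step of nonlinear inverse iteration produces
\[
T(\mu)^{-1}T'(\mu)\xt=\frac{x_*^H\xt}{\mu}\,x_*+O(1),
\]
whose angle with $x_*$ is $O(\eps)$.
\end{remark}

\begin{example}
Let $T(\lambda)=\diag(0,I_p,-I_p)+\lambda\diag(1,\sigma_1I_p,\sigma_2I_p)$. The set $\mathcal S$ consists of the vectors with blocks $0,u_1,u_2$ such that $\|u_1\|=\|u_2\|\ne0$. For $(\sigma_1,\sigma_2)=(1,1)$, $(-1,-1)$ and $(1,-1)$, the eigenvalue $0$ is concordant, discordant and neutral, and for $m\ge2$ we have $\gamma_m=1/\min\{m,p+1\}$, $1/2$ and $0$, respectively. The three problems have the same $T_0$, the same $T_1x_*$ and the same distance from $0$ to the rest of the spectrum. The usual condition numbers of the eigenpair do not distinguish them.
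\end{example}

\section{Loss of the eigenvector for a non-Hermitian NEP}\label{sec:nonherm}

We return to a general $T(\cdot)$, with angles measured in the given coordinates. By Lemma~\ref{cone}, every unit vector of $\mathcal C$ is a limit of some Ritz vectors. The next theorem shows that, under mild conditions, it can be made the limit of all Ritz vectors whose Ritz values are near $\lambda_*$.

\begin{theorem}\label{loss}
Let $v\in\mathcal C$ be a unit vector not parallel to $x_*$, put $V=(x_*\ v)$, and suppose that $H=V^HT_1V$ is nonsingular. Assume that one of the following holds:
\begin{enumerate}
\item[(a)] $T_0v\notin\range(T_0^HV)$;
\item[(b)] $y_*\notin\range(V)$, and $T_0v=T_0^HVp$ for a vector $p\in\C^2$ with $p^HHp\ne0$.
\end{enumerate}
Then there are a disc about $\lambda_*$ and a sequence of two-dimensional subspaces with $\eps\to0$, each of which has only one distinct Ritz value in the disc. These Ritz values tend to $\lambda_*$. Their Ritz vectors are unique up to scaling and, suitably scaled, tend to $v$.
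\end{theorem}

\begin{proof}
For small $G\in\C^{n\times2}$, write $B_G(\lambda)=(V+G)^HT(\lambda)(V+G)$. For real $t$, consider the smooth map
\[
\Phi(\mu,G,t)=B_G(\mu)-tB_G'(\mu)e_2e_1^T\in\C^{2\times2}.
\]
By Lemma~\ref{cone}, $\Phi(0,0,0)=0$. The derivative with respect to $(\mu,G)$ at this point is the real-linear map
\begin{equation}\label{lin}
(\mu,G)\mapsto\mu H+G^HT_0V+V^HT_0G .
\end{equation}

We first show that \eqref{lin} is onto. Suppose that $\Lambda\in\C^{2\times2}$ is orthogonal to its range in the inner product $\re\tr(\Lambda^H\,\cdot\,)$. Varying $\mu$ gives $\tr(\Lambda^HH)=0$, and varying $G$ gives $T_0V\Lambda^H+T_0^HV\Lambda=0$. With $q=\Lambda e_2$ and $T_0V=T_0ve_2^T$, the latter equation reads
\begin{equation}\label{adj}
T_0v\,q^H=-T_0^HV\Lambda .
\end{equation}

In case (a), \eqref{adj} forces $q=0$. Then $\Lambda=\xi e_1^T$ with $T_0^HV\xi=0$, so that $V\xi$ is a multiple of $y_*$. Since $0=\tr(\Lambda^HH)=(V\xi)^HT_1x_*$, it follows from \eqref{simple} that $\xi=0$.

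In case (b), $T_0^HV$ has full column rank, and \eqref{adj} gives $\Lambda=-pq^H$. Its second column shows that $q=-\bar q_2p$, whence $\Lambda=q_2pp^H$. Now $0=\tr(\Lambda^HH)=\bar q_2\,p^HHp$ gives $q_2=0$. In both cases $\Lambda=0$, so \eqref{lin} is onto.

By the implicit function theorem, for small $t$ there are $(\mu_t,G_t)$, tending to $(0,0)$ with $t$, such that $\Phi(\mu_t,G_t,t)=0$. For $B=B_{G_t}$, this means that
\[
B(\mu_t)e_2=0,\qquad B(\mu_t)e_1=tB'(\mu_t)e_2 .
\]
Since $B'(\mu_t)\to H$, the first column of $B(\mu_t)$ is nonzero for small $t\ne0$, and $\ker B(\mu_t)=\spn\{e_2\}$. Moreover, at $\lambda=\mu_t$,
\[
(\det B)'=\det(B'e_1\ \ Be_2)+\det(Be_1\ \ B'e_2)=0,
\]
so $\mu_t$ is a multiple zero of $\det B$.

On the other hand, $\det(V^HT(\lambda)V)=\lambda^2\det H+O(\lambda^3)$. By Rouch\'e's theorem, a fixed small disc about $0$ contains exactly two zeros of $\det B$ for small $t$, counting multiplicity. Hence $\mu_t$ is the only Ritz value of $\range(V+G_t)$ in this disc. Its Ritz vector is parallel to $v+G_te_2$, and $\eps\le\|G_te_1\|\to0$.
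\end{proof}

The condition $x_*^HT_0y_*\ne0$ in the following corollary holds for generic matrices of rank $n-1$, and it fails whenever $T_0$ is Hermitian.

\begin{corollary}\label{generic}
Suppose that $x_*^HT_0y_*\ne0$, and let $m\ge2$.
\begin{enumerate}
\item[(i)] If $\mathcal C=\spn\{x_*\}$, then $\angle(\xt,x_*)\to0$ whenever $\eps\to0$ and $\mu\to\lambda_*$.
\item[(ii)] Otherwise there is a polynomial $\chi$ on $\C^{n\times n}$, depending only on $T_0$ and satisfying $\chi(\pm I)\ne0$, such that $\gamma_m=0$ whenever $\chi(T_1)\ne0$.
\end{enumerate}
In particular, if $T(\lambda)=A-\lambda I$, then $\gamma_m=1$ in case (i) and $\gamma_m=0$ in case (ii).
\end{corollary}

\begin{proof}
Part (i) follows from Lemma~\ref{cone}. In case (ii), the same lemma provides a unit vector $v\in\mathcal C$ orthogonal to $x_*$. Since $y_*\notin\mathcal C$, we have $y_*\notin\range(V)$. If $T_0v\notin\range(T_0^HV)$, take $\chi(T_1)=\det(V^HT_1V)$. Otherwise $T_0v=T_0^HVp$ with $p\ne0$, and we take
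\[
\chi(T_1)=\det(V^HT_1V)\,(Vp)^HT_1(Vp).
\]
Clearly $\chi(\pm I)\ne0$. If $\chi(T_1)\ne0$, Theorem~\ref{loss} applies and gives $\gamma_m=0$. Finally, for $T(\lambda)=A-\lambda I$, some Ritz value always tends to $\lambda_*$ as $\eps\to0$ \cite{JS}, so (i) gives $\gamma_m=1$.
\end{proof}

\begin{example}
Condition (a) also covers problems with $y_*=x_*$, and it shows that normality is no substitute for the Hermitian structure. Define the normal matrix $A\in\C^{4\times4}$ by $Ae_1=0$, $Ae_2=e_3$, $Ae_3=e_4$ and $Ae_4=e_2$, so that $x_*=e_1$. Condition (a) holds for $v=e_2$. Explicitly,
\[
W=\big(\sqrt{1-\eps^2}\,e_1+\eps e_4\ \ \ e_2\big)\qquad\text{gives}\qquad W^HAW=\begin{pmatrix}0&0\\\eps&0\end{pmatrix}.
\]
For every $\eps\in(0,1)$ the Ritz value is exact, and the only Ritz vector is $e_2\perp x_*$.
\end{example}

\section{The Ritz vector under random perturbations}\label{sec:rand}

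The subspaces constructed above were chosen to be as bad as possible. We now take the subspaces $\W_\delta=\range(W_0+\delta G)$ of \eqref{defM} with a random $G$, as in the experiment of \cite{JZ}. Let $(\mu_\delta,\xt_\delta)$ be a Ritz pair of $\W_\delta$ whose Ritz value is nearest to $\lambda_*$. Our first result allows any $T(\cdot)$ and any Jordan structure of the projected problem.

\begin{theorem}\label{zeroone}
Let $W_0$ have full column rank with $x_*\in\range(W_0)$, suppose that $B_0(\lambda)=W_0^HT(\lambda)W_0$ is regular, and put $k=\dim\ker B_0(\lambda_*)$. If $k=1$, then $\angle(\xt_\delta,x_*)\to0$ for every $G$. If $k\ge2$, then
\[
\liminf_{\delta\to0}\angle(\xt_\delta,x_*)>0
\]
for almost every $G\in\C^{n\times m}$, and hence with probability one for a complex Gaussian $G$.
\end{theorem}

\begin{proof}
By Hurwitz's theorem, $\mu_\delta\to0$. Every limit of $\xt_\delta$ thus lies in $W_0\ker B_0(0)$, which settles the case $k=1$.

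Let $k\ge2$, use the notation of section~\ref{sec:lim}, and write $x_*=X\xi$. We observe that
\begin{equation}\label{obs}
\zeta\in\C^k,\quad\zeta\ne0,\quad\zeta^HY^HT_0=0\quad\Longrightarrow\quad\zeta^H\Pi\xi\ne0 .
\end{equation}
Indeed, $Y\zeta$ is then a nonzero multiple of $y_*$, so $\zeta^HY^HT_1X\xi\ne0$ by \eqref{simple}, and \eqref{Dprime} gives the conclusion.

Let $\mathcal I=\{i:s_i>s\}$, so that $|\mathcal I|<k$. The coefficient of $\theta^{s(k-|\mathcal I|)}$ in $\det(M+\theta^s\Pi)$ is the principal minor of $M$ indexed by $\mathcal I$, understood as $1$ if $\mathcal I$ is empty. This minor is a polynomial in the entries of $G$ and $\overline G$. Its terms free of $\overline G$ add up to $\det(Y_{\mathcal I}^HT_0GZ_{\mathcal I})$, where the subscript selects columns.

A vector $\zeta$ supported on $\mathcal I$ has $\zeta^H\Pi=0$, so \eqref{obs} shows that $Y_{\mathcal I}^HT_0$ has full row rank. Hence the minor is not the zero polynomial, and it is nonzero for almost every $G$. For such $G$, the polynomial $\det(M+\theta^s\Pi)$ is nonconstant and has a root. By Lemma~\ref{first}(i), $\delta^{-1/s}\mu_\delta$ stays bounded.

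Suppose that $\angle(\xt_\delta,x_*)\to0$ along a sequence. Passing to a subsequence and applying Lemma~\ref{first}(ii), we get $M\xi\in\spn\{\Pi\xi\}$. Since $T_0X\xi=0$, we have $M\xi=Y^HT_0GZ\xi$. This is a linear function of $G$ whose range is $\range(Y^HT_0)$. That range is not contained in $\spn\{\Pi\xi\}$, for otherwise any nonzero $\zeta\perp\Pi\xi$, which exists because $k\ge2$, would contradict \eqref{obs}. Thus $M\xi\in\spn\{\Pi\xi\}$ holds only for $G$ in a proper subspace, which has measure zero.
\end{proof}

For $k=2$, with $T_0$ Hermitian and $T_1$ in one of the first two forms of Lemma~\ref{normal}, the distribution of the limiting error can be found exactly. It does not depend on $n$, $m$, $T_0$ or $W_0$. No symmetry is required of the higher Taylor coefficients of $T(\cdot)$.

\begin{theorem}\label{law}
Suppose that $T_0$ is Hermitian and that $T_1$ is a nonzero real multiple of $x_*x_*^H+\sigma(I-x_*x_*^H)$ with $\sigma=\pm1$. Let $W_0$ have orthonormal columns, with $x_*\in\range(W_0)$ and $\dim\ker(W_0^HT_0W_0)=2$. Let the entries of $G$ be independent standard Gaussian variables, either complex or, if $T_0$ and $W_0$ are real, real. Then, with probability one, $\angle(\xt_\delta,x_*)$ tends to a limit $\varphi\in(0,\pi/4]$, and
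\begin{equation}\label{ratio}
\tan^2\varphi=\lim_{\delta\to0}\frac{|\mu_\delta-\lambda_*|}{|\mu_\delta'-\lambda_*|},
\end{equation}
where $\mu'_\delta$ is the second nearest Ritz value. For $0\le t<\pi/4$, the probability that $\varphi\le t$ is
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c}
&\text{real }G&\text{complex }G\\\hline
\sigma=1&4t/\pi&2\sin^2t\\
\sigma=-1&(2/\pi)\arctan(\sin2t)&1-(1+\sin^22t)^{-1/2}
\end{array}
\]
In particular, for $\sigma=-1$ the event $\varphi=\pi/4$ has probability $1/2$ in the real case and $1/\sqrt2$ in the complex case.
\end{theorem}

\begin{proof}
Divide $T(\cdot)$ by the real multiple. Choose an orthonormal basis $Z=Q$ of $\ker B_0(0)$ such that $X=(x_*\ u)$, with $x_*$ and $Z$ real in the real case. Then $X^HT_1X=\diag(1,\sigma)$, and Remark~\ref{bases} applies.

The columns $g_1,g_2$ of $GZ$ are independent standard Gaussian vectors. Since $T_0u\ne0$, the numbers $b=u^HT_0g_1$ and $u^HT_0g_2$ are independent centered Gaussian variables with the same positive variance. With $a=\re(u^HT_0g_2)$, we have
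\[
M+\theta\Pi=\begin{pmatrix}\theta&\bar b\\b&2a+\sigma\theta\end{pmatrix},
\]
and $ab\ne0$ with probability one. The roots of the determinant, ordered so that $|\theta_1|\le|\theta_2|$, satisfy
\[
\theta_1\theta_2=-\sigma|b|^2,\qquad\theta_1+\theta_2=-2\sigma a .
\]
The null space for $\theta_i$ is spanned by $(\bar b,-\theta_i)^T$. By Lemma~\ref{first}, the limit $\varphi$ exists, and
\[
\tan\varphi=\frac{|\theta_1|}{|b|},\qquad\cot\varphi=\frac{|\theta_2|}{|b|}.
\]
This proves \eqref{ratio} and $0<\varphi\le\pi/4$.

If $\sigma=1$, the roots are real with opposite signs. Then $\cot\varphi-\tan\varphi=2|a|/|b|$, that is, $\tan2\varphi=|b|/|a|$.

If $\sigma=-1$ and $|b|\le|a|$, the roots are real with the same sign, and $\cot\varphi+\tan\varphi=2|a|/|b|$. If $\sigma=-1$ and $|b|>|a|$, they are complex conjugate, and $\varphi=\pi/4$. Thus $\sin2\varphi=\min\{1,|b|/|a|\}$ for $\sigma=-1$.

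In the real case, the direction of $(a,b)$ is uniformly distributed on the circle, so $|b|\le\kappa|a|$ has probability $(2/\pi)\arctan\kappa$. In the complex case, the direction of $(a,\re b,\im b)$ is uniformly distributed on the sphere, and the same event has probability $1-(1+\kappa^2)^{-1/2}$. Taking $\kappa=\tan2t$ for $\sigma=1$ and $\kappa=\sin2t$ for $\sigma=-1$ gives the table.
\end{proof}

For a real symmetric matrix, a real $W_0$ with a double Ritz value at $\lambda_*$ and a real $G$, the theorem says that the limiting error is uniformly distributed between $0^\circ$ and $45^\circ$. We now apply the case $\sigma=-1$ to the experiment from which we started.

\begin{example}
The problem used in \cite{JZ} is
\[
T(\lambda)=\begin{pmatrix}\lambda&1&\lambda^2\\1&\lambda&0\\0&0&\frac{\lambda}{\lambda-1}\end{pmatrix},\qquad\lambda_*=0,\quad x_*=e_3,\quad W_0=(e_3\ e_1),
\]
with real Gaussian perturbations of $W_0$. Because of the entry $\lambda^2$ it is not Hermitian, so the theorems of section~\ref{sec:herm} do not apply to it. However, $T_0$ is real symmetric, $W_0^HT_0W_0=0$, and $-T_1=2x_*x_*^H-I$ has the discordant normal form. Theorem~\ref{law} therefore applies with $\sigma=-1$.

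In the limit, $\sin\angle(\xt,x_*)$ is at most $1/\sqrt2=0.70711\ldots$, and it takes exactly this value with probability $1/2$. This explains \eqref{data}. The mean of the limiting error is
\[
\frac1{2\sqrt2}+\frac2\pi\int_0^1\frac{\sin(\frac12\arcsin\kappa)}{1+\kappa^2}\,d\kappa\approx0.474,
\]
and its standard deviation is about $0.26$, both by numerical quadrature. The mean $0.4545$ reported in \cite{JZ} for 100 samples is within one standard error of this value.

For the single run displayed in \cite{JZ}, the two small Ritz values are $2.3256\times10^{-5}$ and $5.6570\times10^{-4}$. From these alone, \eqref{ratio} predicts
\[
\sin\angle(\xt,x_*)\approx\Big(\frac{2.3256}{2.3256+56.570}\Big)^{1/2}\approx0.1987,
\]
and the reported error is $0.19873$.

For perturbations of size $10^{-8}$, the table in \cite{JZ} lists the maximum $1.0000$ and a mean that is larger by $0.01$. This is what would result if one accurate run were replaced by its other Ritz vector. We suspect a rounding effect, but we have not verified it.
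\end{example}

\section{Concluding remarks}\label{sec:concl}

We have studied what remains of a simple eigenvector in Ritz vectors that do not converge to it. For a real eigenvalue of a normalized Hermitian NEP, the guaranteed share is determined by $T(\lambda_*)$, $T'(\lambda_*)$ and the dimension of the subspaces. It is positive exactly when a Ritz value is always within $O(\eps)$ of $\lambda_*$, and for a discordant eigenvalue it equals $1/2$ for every $m\ge2$. For generic non-Hermitian problems, the eigenvector can be lost entirely as soon as Ritz vectors with convergent Ritz values can fail at all. Near a subspace with a regular projected problem in which $\lambda_*$ is geometrically multiple, failure is the typical outcome, and for a double Ritz value we have found its exact distribution under the hypotheses of Theorem~\ref{law}.

Several problems remain. We have not determined $\gamma_m$ for the non-Hermitian problems excluded by Theorem~\ref{loss}, and we do not know the limiting distribution of the error for Ritz values of multiplicity three or more. It is also natural to ask whether Theorem~\ref{disc} extends to the invariant pairs of \cite{JL}, since Pontryagin's theorem provides nonnegative invariant subspaces of any finite index.

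\end{document}
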